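# Load Thresholds for Robust Power Control with Infrequent Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributed robust power control can save messages by refreshing its protection term only once every $M$ slots. How heavily may a network be loaded if this is to be safe for every $M$? We measure load by the largest spectral radius over a row-wise uncertainty set, so that feasibility means load below one. Contrary to an earlier claim, feasibility is not enough. For uncertainty sets that are symmetric about the nominal channel, the sharp threshold over all networks is $1/\sqrt2$ when users refresh simultaneously and $1/2$ when their refresh times are staggered. For arbitrary row-wise sets it is $1/3$. For symmetric sets of small relative size $\eta$, the required margin is asymptotic to $\eta^2/2$ for sufficiently rare simultaneous refreshes, is $\eta^{3/2+o(1)}$ for simultaneous refreshes of arbitrary period, and is asymptotic to $\eta$ for staggered refreshes. In particular, the convergence rate need not be monotone in $M$. For symmetric sets we also determine exactly how much local damping restores convergence at every feasible load.

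**Keywords** Wireless power control · distributed robust optimization · infrequent feedback · two-stage iterations · asynchronous iterations

## 1 Introduction

Robust power control requires each link to meet its signal to interference ratio (SIR) target for every channel in an uncertainty set. Wu, Yang, Huang, Wang and Chiang [1] solve this problem by adding a protection term to the update of Foschini and Miljanic [2]. The nominal part of the update comes from a local measurement, whereas the protection term requires messages. They therefore propose to refresh it once every $M$ slots, and they study how $M$ affects the speed of convergence.

We ask whether saving messages also costs capacity. *How far inside the feasible region must a network operate for every refresh period to be safe?*

Theorem 2 of [1] states that no margin is needed. This is true when the protection function is monotone, as it is in the three explicit algorithms of that paper. It can fail when errors in different gains are negatively correlated, for instance when a receiver may be displaced toward one interferer and away from another. Example 1 gives a feasible six-user network on which $M=2$ fails from almost every initial point.

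We determine the margin that is needed. The table lists the sharp load thresholds over all networks and periods, with the corresponding back-off of the SIR targets from the feasibility boundary.

| Row-wise uncertainty sets | Refresh times | Threshold | Back-off |
|---|---|---|---|
| Symmetric about the nominal channel | synchronized | $1/\sqrt2$ | 1.5 dB |
| Symmetric about the nominal channel | staggered | $1/2$ | 3.0 dB |
| Arbitrary | either | $1/3$ | 4.8 dB |

The first line is our main result. It gives global convergence of a nonlinear, nonmonotone iteration, with an error bound independent of the number of users, in a range that absolute-value estimates cannot reach. The second line shows that this gain comes from synchronization, since the refresh frequency is the same in both cases. We also find how the thresholds depend on the size of the uncertainty. As a consequence, we disprove the conjecture of [1] that the convergence rate decreases with $M$.

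Section 2 recalls the model and earlier work, and Section 3 states the thresholds. Sections 4 and 5 give the positive and negative results for synchronized feedback. Section 6 treats staggered feedback and damping, and Section 7 lists what remains open. The longer calculations appear in the appendices.

## 2 Background

### 2.1 The Robust Problem

An *instance* consists of $L$ users, a normalized noise vector $v\succ0$, a nominal normalized channel matrix $\bar F$, and compact sets $\mathcal F_i\subset\mathbb R_+^L$ containing the rows $\bar F_i$. Every vector in $\mathcal F_i$ has $i$th coordinate zero. Let $\mathcal F$ be the set of matrices whose $i$th row lies in $\mathcal F_i$ for each $i$, and put $\mathcal B_i=\mathcal F_i-\bar F_i$. The *protection function* and the *load* are

$$g_i(p)=\max_{b\in\mathcal B_i}b^{\mathrm T}p\ge0,\qquad \rho(\mathcal F)=\max_{F\in\mathcal F}\rho(F). \tag{1}$$

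The problem is to minimize $\mathbf 1^{\mathrm T}p$ over $p\succeq0$ subject to $p\succeq Fp+v$ for all $F\in\mathcal F$. It is feasible exactly when $\rho(\mathcal F)<1$, and its optimum is then the unique solution of

$$p^*=\bar Fp^*+v+g(p^*) \tag{2}$$

[1, Theorem 1]. Scaling all SIR targets by a common factor scales the load by that factor.

The next fact is known [1, 4]. We include its short proof.

**Lemma 1** *If $\rho(\mathcal F)<r$, there is $w\succ0$ with $Fw\preceq rw$ for all $F\in\mathcal F$.*

*Proof* Choose $F\in\mathcal F$ to maximize the sum of the entries of $w=(rI-F)^{-1}\mathbf 1$. Suppose $f\in\mathcal F_i$ has $\delta=(f-F_i)^{\mathrm T}w>0$, and form $F'$ by replacing row $i$ with $f$. Then $(rI-F')^{-1}\mathbf 1=w+\delta(rI-F')^{-1}e_i$ has a larger sum, a contradiction. Hence $F'w\preceq Fw\prec rw$ for all $F'\in\mathcal F$. ∎

Write $\|x\|_w=\max_i|x_i|/w_i$. For $r<1$, the right side of (2) is an $r$-contraction in this norm. Absolute values and inequalities for matrices are entrywise, and logarithms are natural.

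### 2.2 Infrequent Feedback

Given a period $M\ge1$ and integer offsets $\phi_i$, user $i$ runs

$$p_i(k+1)=\bar F_i^{\mathrm T}p(k)+v_i+g_i\big(p(\tau_i(k))\big),\qquad \tau_i(k)=\phi_i+M\Big\lfloor\frac{k-\phi_i}{M}\Big\rfloor. \tag{3}$$

Feedback is *synchronized* if all offsets are zero, which is the algorithm of [1]. It is *staggered* if the offsets are arbitrary. We say that (3) *converges* if $p(k)\to p^*$ for all nonnegative initial data $p(1-M),\dots,p(0)$.

In the synchronized case only $p(0)$ matters, and one period applies the map

$$\Phi(p)=\bar F^Mp+G_M\big(v+g(p)\big),\qquad G_M=\sum_{l=0}^{M-1}\bar F^l. \tag{4}$$

The proof in [1, Appendix B] treats $\Phi$ as a standard interference function in the sense of Yates [3], which requires monotonicity. Although $\bar Fp+g(p)$ is always monotone, $g$ and $\Phi$ need not be.

Related convergence results appear in several fields. The contractive interference functions of [5] cover the robust update with $M=1$ and its asynchronous execution, but they too are monotone. For linear $g$, (4) is a two-stage iteration. Convergence for every number of inner steps is known under nonnegativity conditions on the splittings [6] and for suitable splittings of H-matrices [7]. These results, like the theory of chaotic relaxation [8], rest on nonnegative majorants. The linear case with $M=\infty$ also appears as operator splitting value iteration [9].

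For perturbations of relative size $\eta$, majorization and the maximum-norm analysis of [9] both lead to the condition $(1+\eta)\rho(\mathcal F)<1$. We show that, for symmetric sets, this constant is sharp under staggered feedback and can be improved under synchronized feedback. The random-walk representation we use follows the von Neumann–Ulam method [10], and our moment estimates are of a kind familiar from martingale theory [11]. The step particular to this problem is the identity (10), which uses the common refresh times.

## 3 Load Thresholds

For $0<\eta\le1$, call an instance *$\eta$-symmetric* if $\mathcal B_i=-\mathcal B_i$ and $|b_j|\le\eta\bar F_{ij}$ for all $i,j$ and all $b\in\mathcal B_i$. Since gains are nonnegative, every instance that is symmetric about $\bar F$ is $1$-symmetric. This includes ellipsoids of admissible rows with arbitrary correlation, centered at the nominal rows.

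The *threshold* of a property is the supremum of those $r\le1$ for which every $\eta$-symmetric instance with load below $r$ has the property. The number of users is unrestricted. We consider three thresholds:

- $\theta_{\rm rare}(\eta)$, for convergence of synchronized feedback for all sufficiently large $M$;
- $\theta_{\rm sync}(\eta)$, for convergence of synchronized feedback for all $M$;
- $\theta_{\rm stag}(\eta)$, for convergence of (3) for all $M$ and all offsets.

**Theorem 1** *Let $0<\eta\le1$.*

1. $\theta_{\rm rare}(\eta)=1/\sqrt{1+\eta^2}$.
2. *If $\eta\ge1/2$, then* $\theta_{\rm sync}(\eta)=1/\sqrt{1+\eta^2}$.
3. *For all sufficiently small $\eta$,*
$$\frac{\eta^{3/2}}{20\sqrt{\log(1/\eta)}}\le\log\frac1{\theta_{\rm sync}(\eta)}\le\frac32\,\eta^{3/2}.$$
4. $\theta_{\rm stag}(\eta)=1/(1+\eta)$.

*Proof* Part 1 follows from Theorems 3 and 4 below, part 2 from Theorems 2 and 4, and part 3 from Theorems 2 and 5. Part 4 is Theorem 6 with $\alpha=1$. ∎

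### 3.1 The Error Recursion

Fix $\rho(\mathcal F)<r<1$ and $w$ as in Lemma 1, and put $x_i(k)=(p_i(k)-p_i^*)/w_i$. If $b'$ and $b''$ attain the maximum in (1) at $p^*$ and $p$ respectively, then

$$b'^{\mathrm T}(p-p^*)\le g_i(p)-g_i(p^*)\le b''^{\mathrm T}(p-p^*).$$

Thus $g_i(p(t))-g_i(p^*)=b_i(t)^{\mathrm T}(p(t)-p^*)$ for some $b_i(t)\in\operatorname{conv}\mathcal B_i$.

For an $\eta$-symmetric instance, define

$$a_i=\frac{\bar F_i^{\mathrm T}w}{w_i},\qquad \pi_{ij}=\frac{\bar F_{ij}w_j}{\bar F_i^{\mathrm T}w},\qquad m_i=\frac{g_i(w)}{\bar F_i^{\mathrm T}w},\qquad \sigma_{ij}(t)=\frac{b_{ij}(t)}{\bar F_{ij}}.$$

We set $\sigma_{ij}=0$ if $\bar F_{ij}=0$. For a zero row, we set $m_i=0$ and let $\pi_i$ be any probability vector. Then $\pi$ is a stochastic matrix and

$$x_i(k+1)=a_i\sum_j\pi_{ij}\big[x_j(k)+\sigma_{ij}(\tau_i(k))\,x_j(\tau_i(k))\big], \tag{5}$$

where

$$a_i(1+m_i)\le r,\qquad |\sigma_{ij}(t)|\le\eta,\qquad \Big|\sum_j\pi_{ij}\sigma_{ij}(t)\Big|\le m_i\le\eta. \tag{6}$$

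The bound on the mean uses symmetry, in the form $|b^{\mathrm T}w|\le g_i(w)$ for $b\in\operatorname{conv}\mathcal B_i$.

### 3.2 Realizing Linear Examples

**Lemma 2** *Let $A,B$ be square matrices with zero diagonals such that $A\ge0$, $A+B\ge0$, $B\mathbf 1\succeq0$ and $(A+B)\mathbf 1\preceq r\mathbf 1$, where $r<1$. After adding one user who receives no interference, there is an instance of load at most $r$ with the following properties. Its nominal matrix on the original users is $A$, and $g(p^*+x)=g(p^*)+Bx$ for all small perturbations $x$ of those users. If $|B|\le\eta A$, the instance can be chosen $\eta$-symmetric.*

*Proof* Give the new user index $0$, and set

$$\mathcal F_0=\{0\},\qquad \mathcal F_i=\{(1,A_i)+t(\eta,B_i):t\in T\}.$$

Take $T=[-1,1]$ in the symmetric case. Otherwise take $T=[0,1]$ and $\eta=1$. All matrices in $\mathcal F$ are nonnegative and block triangular, and the block on the original users has row sums at most $r$. So the load is at most $r$.

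Put $p_0^*=v_0=(1-r)/3$. For $i\ne0$ put $p_i^*=1$ and

$$v_i=1-(A_i+B_i)^{\mathrm T}\mathbf 1-(1+\eta)p_0^*>0.$$

Since $\eta p_0^*+B_i^{\mathrm T}\mathbf 1>0$, the maximum in (1) is attained at $t=1$ throughout a neighborhood of $p^*$. This gives (2) and the formula for $g$. ∎

Consequently, a nonzero periodic solution of

$$x_i(k+1)=A_i^{\mathrm T}x(k)+B_i^{\mathrm T}x(\tau_i(k))$$

gives, after scaling, a trajectory of (3) that does not tend to $p^*$. We first use this to settle the case without symmetry.

**Proposition 1** *Over all instances, the threshold for convergence for every $M$ is $1/3$, under either synchronized or staggered feedback.*

*Proof* For $b\in\operatorname{conv}\mathcal B_i$ we have $|b|\preceq\bar F_i+(\bar F_i+b)$, so $|b|^{\mathrm T}w\le2rw_i$. Hence

$$\|x(k+1)\|_\infty\le3r\max_{k-M<t\le k}\|x(t)\|_\infty,$$

which gives convergence for $r<1/3$.

Conversely, let $A/r$ and $(A+B)/r$ be the matrices of the permutations $(12)(34)$ and $(13)(24)$. For $u=(1,1,-1,-1)^{\mathrm T}$ we have $Au=ru$ and $Bu=-2ru$. One synchronized period therefore multiplies $u$ by

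$$\psi(r)=r^M-2r\frac{1-r^M}{1-r}.$$

Given $r_0\in(1/3,1)$, choose $M$ so large that $\psi(r_0)<-1$. Then $\psi(r)=-1$ for some $r\in(0,r_0)$. This gives a solution of period $2M$, and Lemma 2 applies. ∎

## 4 Convergence under Synchronized Feedback

### 4.1 Arbitrary Periods

Put $\lambda=\sqrt{1+\eta^2}$ if $\eta\ge1/2$, and $\lambda=\exp(\tfrac32\eta^{3/2})$ if $\eta<1/2$.

**Theorem 2** *Consider an $\eta$-symmetric instance with $\rho(\mathcal F)<r<1/\lambda$, and take $w$ from Lemma 1. For every $M$, synchronized feedback satisfies*

$$\|p(K)-p^*\|_w\le2\,\|p(0)-p^*\|_w\sum_{n\ge K/M}\sqrt{n+1}\,(r\lambda)^n,\qquad K\ge0. \tag{7}$$

*Proof* We trace the error backward in time along a random sequence of interferers.

*Step 1: representation.* On finitely supported functions on $\mathbb Z$, define linear operators by their action on point masses:

$$S\delta_t=\delta_{t-1},\qquad H\delta_t=\delta_{M\lfloor t/M\rfloor}.$$

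Set $x(t)=0$ and $\sigma_{ij}(t)=0$ for $t<0$, and let $\sigma_{ij}$ act by pointwise multiplication. With $\langle\mu,x_i\rangle=\sum_t\mu(t)x_i(t)$, equation (5) becomes

$$\langle\mu,x_i\rangle=\mu(0)x_i(0)+a_i\sum_j\pi_{ij}\langle S\mu+\sigma_{ij}HS\mu,\;x_j\rangle.$$

Let $i_0=i,i_1,i_2,\dots$ be a Markov chain with transition matrix $\pi$. The trajectory is fixed, so the functions $\sigma_{ij}$ are deterministic. Define

$$\mu_0=\delta_K,\qquad \mu_{n+1}=\frac{S\mu_n+\sigma_{i_ni_{n+1}}HS\mu_n}{1+m_{i_n}}. \tag{8}$$

Each step moves mass to the left by between $1$ and $M$, so $\mu_n$ is supported in $[K-nM,K-n]$. Applying the preceding identity $K+1$ times gives

$$x_i(K)=\sum_{n=0}^K\mathbb E\big[c_n\mu_n(0)x_{i_n}(0)\big],\qquad c_n=\prod_{l<n}a_{i_l}(1+m_{i_l})\le r^n.$$

Therefore

$$|x_i(K)|\le\|x(0)\|_\infty\sum_{n\ge K/M}r^n\,\mathbb E|\mu_n(0)|. \tag{9}$$

*Step 2: sums over windows of length $M$.* For $k\ge1$ put $y_{n,k}=HS^k\mu_n$, and let $\|\cdot\|$ denote the norm of $\ell^2(\mathbb Z)$. Writing $m=m_{i_n}$, we obtain from (8)

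$$y_{n+1,k}=\frac{y_{n,k+1}+\xi}{1+m},\qquad \xi=HS^k\big(\sigma_{i_ni_{n+1}}y_{n,1}\big). \tag{10}$$

On functions supported in $M\mathbb Z$, the operator $HS^k$ is translation by $-M\lceil k/M\rceil$. It is therefore an isometry there, although $H$ has norm $\sqrt M$ on the whole space.

Let $\mathbb E_n$ denote expectation given $i_0,\dots,i_n$, and put $U=\|y_{n,k+1}\|$ and $Y=\|y_{n,1}\|$. The isometry and (6) give

$$\|\xi\|\le\eta Y,\qquad \|\mathbb E_n\xi\|\le mY. \tag{11}$$

Expanding the square in (10) yields

$$\mathbb E_n\|y_{n+1,k}\|^2\le\frac{U^2+2mUY+\eta^2Y^2}{(1+m)^2}\le\frac{1+m/\eta}{(1+m)^2}\,(U^2+\eta^2Y^2). \tag{12}$$

If $\eta\ge1/2$, the last fraction is at most one. Then $\sup_k\mathbb E\|y_{n,k}\|^2$ starts at one and grows by a factor of at most $1+\eta^2$ per step. Hence

$$\mathbb E\|y_{n,k}\|\le\lambda^n\qquad(n\ge0,\ k\ge1). \tag{13}$$

For $\eta<1/2$, Appendix A proves (13) using a higher moment.

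*Step 3: recovering one coefficient.* We have

$$\mu_n(0)=\sum_{t\ge0}\mu_n(t)-\sum_{t\ge1}\mu_n(t)=\sum_{t\ge-M}y_{n,M}(t)-\sum_{t\ge0}y_{n,1}(t).$$

The support of $\mu_n$ has diameter at most $nM$, so each $y_{n,k}$ has at most $n+1$ nonzero entries. Cauchy–Schwarz and (13) give $\mathbb E|\mu_n(0)|\le2\sqrt{n+1}\,\lambda^n$. Substituting this in (9) proves (7). ∎

The argument also gives a convergence criterion for linear two-stage iterations.

**Corollary 1** *Let $A,B$ be real square matrices with $|B|\le A$. If $\rho(A+DB)<1/\sqrt2$ for every diagonal matrix $D$ with diagonal entries $\pm1$, then*

$$\rho\Big(A^M+\sum_{l<M}A^lB\Big)<1\qquad\text{for every }M\ge1.$$

*Proof* The proof of Lemma 1, applied to the row sets $\{A_i\pm B_i\}$, gives $w\succ0$ and $r<1/\sqrt2$ with $Aw+|Bw|\preceq rw$. After scaling by $w$, the linear iteration satisfies (5) and (6) with $\eta=1$. The proof of Theorem 2 uses nothing else. ∎

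Under this hypothesis $\rho(A+|B|)$ can be arbitrarily close to $\sqrt2$, as the rings in Section 5.1 show. The majorant iteration may therefore diverge.

### 4.2 Long Periods

For long periods, the constant $\sqrt{1+\eta^2}$ suffices for every $\eta$.

**Theorem 3** *Let $0<\eta\le1$ and $r\sqrt{1+\eta^2}<1$. There are positive integers $s$ and $M_0$, depending only on $r$ and $\eta$, with the following property. For every $\eta$-symmetric instance of load below $r$ and every $M\ge M_0$, synchronized feedback converges and*

$$\|p(sM)-p^*\|_w\le\tfrac12\|p(0)-p^*\|_w.$$

The proof is in Appendix B.

## 5 Failure of Synchronized Feedback

### 5.1 Ring Networks

The constant $1/\sqrt{1+\eta^2}$ cannot be improved even for a ring with nearest-neighbor interference, in the style of Wyner's cellular model [12].

**Theorem 4** *Let $1/\sqrt{1+\eta^2}<r<1$. There is an $\eta$-symmetric instance of load below $r$ such that, for every sufficiently large $M$, synchronized feedback fails to tend to $p^*$ from Lebesgue-almost every $p(0)\succeq0$.*

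*Proof* Let $L\ge3$ and $(Px)_i=x_{i+1}$, with indices modulo $L$. For $0<b_-<b_+\le\eta a$, take $v=\mathbf 1$ and

$$\bar F=a(P+P^{-1}),\qquad B=b_+P-b_-P^{-1},\qquad \mathcal F_i=\{\bar F_i+tB_i:|t|\le1\}.$$

Row sums show that the load is $2a+b_+-b_-$. When this is below one, $p^*$ is a positive constant vector. Since $g(p)=|Bp|$, the map $\Phi$ is piecewise affine, with linear parts

$$T_D=\bar F^M+G_MDB$$

indexed by diagonal sign matrices $D$. Near $p^*$ its linear part is $T_I$, because $Bp^*\succ0$.

For $\omega\in(2\pi/L)\mathbb Z$ and $c=2a\cos\omega$, the circulant matrix $T_I$ has an eigenvalue $z$ with

$$\operatorname{Im}z=\frac{1-c^M}{1-c}\,(b_++b_-)\sin\omega. \tag{14}$$

Choose $r_0<r$ with $r_0\sqrt{1+\eta^2}>1$. Choose $L$ and $\omega\in(0,\pi/2)$, with $\omega$ close to $\arctan\eta$, so that $r_0(\cos\omega+\eta\sin\omega)>1$. Near $(r_0/2,\eta r_0/2,\eta r_0/2)$ there is then a nonempty open set of admissible triples $(a,b_+,b_-)$ for which the load is below $r$ and $(b_++b_-)\sin\omega>1-c$. For each such triple, $|z|>1$ for all large $M$.

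Each $\det T_D$ is a polynomial in $(a,b_+,b_-)$, and it is nonzero at $(0,1,0)$. We can therefore choose the triple so that $T_D$ is nonsingular for all $D$ and $M$. Preimages of null sets under $\Phi$ are then null.

We finish with the null-preimage argument used in [13]. An orbit of $\Phi$ that tends to $p^*$ eventually stays in the region where the linear part is $T_I$. It must then lie in $p^*+V$, where $V=\{x:T_I^nx\to0\}$. This subspace is proper because $|z|>1$. All initial points of such orbits thus lie in the null set $\bigcup_n\Phi^{-n}(p^*+V)$. ∎

*Example 1* Take $L=6$, $M=2$, $a=b_+=9/20$ and $b_-=8/20$. The load is $19/20$. At $\omega=\pi/3$, equation (14) gives

$$\operatorname{Im}z=\frac{29}{20}\cdot\frac{17}{20}\cdot\frac{\sqrt3}{2}>1.06.$$

The integer matrix $400T_D$ is congruent to $-DP^{-1}$ modulo $3$, so every $T_D$ is nonsingular. The iteration fails from almost every initial point, although the problem is feasible. Hence [1, Theorem 2] does not hold in its stated generality.

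### 5.2 Period Two

When $\eta$ is small, a short period can fail at loads where all long periods succeed.

**Theorem 5** *For all sufficiently small $\eta$ there is an $\eta$-symmetric instance with*

$$\rho(\mathcal F)\le\exp\Big(-\frac{\eta^{3/2}}{20\sqrt{\log(1/\eta)}}\Big)$$

*on which synchronized feedback with $M=2$ has nonconstant periodic trajectories arbitrarily close to $p^*$. Its protection function is affine near $p^*$.*

The construction is in Appendix C.

Let $T_M$ be the Jacobian of $\Phi$ at $p^*$. The rate formula of [1] is $E(M)=-\frac1M\log\rho(T_M)$, and it is conjectured there that $E(M)$ decreases with $M$.

**Corollary 2** *For all sufficiently small $\eta$, there is an $\eta$-symmetric instance on which synchronized feedback converges for $M=1$ and for all large $M$, but not for $M=2$. There is also one with $0<E(2)<E(M)$ for some $M>2$.*

*Proof* For small $\eta$, the load bound in Theorem 5 is below $1/\sqrt{1+\eta^2}$. Lemma 1 and Theorem 3 give the first assertion.

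For the second, replace the matrices $(A,B)$ of Appendix C by $(tA,tB)$, where $0\le t\le1$, and apply Lemma 2. Fix $M\ge\max\{M_0,3\}$. Theorem 3 gives $\|T_M^s\|_w\le1/2$, so $E(M)\ge(\log2)/(sM)$ for every $t$. On the other hand, $\rho(T_2)$ is continuous in $t$, vanishes at $t=0$, and is at least one at $t=1$. Choose $t$ just below the first value at which it equals one. ∎

## 6 Staggered Feedback and Local Damping

We analyze staggered feedback together with a remedy. Let $J_i(k)=\bar F_i^{\mathrm T}p(k)+v_i$ be the nominal update, which user $i$ obtains from its SIR measurement.

**Algorithm 1** *Fix $\alpha\in[0,1]$. At each refresh, user $i$ stores both $J_i$ and $g_i$. In slot $k$ it sets*

$$p_i(k+1)=\alpha J_i(k)+(1-\alpha)J_i(\tau_i(k))+g_i\big(p(\tau_i(k))\big). \tag{15}$$

This rule needs no additional messages and has the same fixed point $p^*$. The choice $\alpha=1$ gives (3). With $\alpha=0$, a user changes power only after a refresh.

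**Theorem 6** *Over $\eta$-symmetric instances, the threshold for convergence of Algorithm 1 for all periods and offsets is $1/\max\{1,\alpha+\eta\}$. In particular, convergence is guaranteed at every feasible load if and only if $\alpha\le1-\eta$.*

*Proof* In the notation of Section 3.1,

$$|x_i(k+1)|\le a_i\Big[\alpha+\sum_j\pi_{ij}\big|1-\alpha+\sigma_{ij}(\tau_i(k))\big|\Big]\max_{k-M<t\le k}\|x(t)\|_\infty.$$

If $\alpha+\eta\le1$, the quantities inside the absolute values in the bracket are nonnegative, so the bracket is at most $1+m_i$.

If $\alpha+\eta>1$, convexity gives

$$|1-\alpha+\sigma|\le\eta+\frac{1-\alpha}{\eta}\,\sigma\qquad(|\sigma|\le\eta),$$

since equality holds at both endpoints. The bracket is then at most $\alpha+\eta+m_i\le(\alpha+\eta)(1+m_i)$.

By (6), the coefficient of the maximum is at most $r\max\{1,\alpha+\eta\}$. When this is below one, the maximum contracts by that factor every $M$ slots. Appendix D gives matching examples for $\alpha+\eta>1$. ∎

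## 7 Concluding Remarks

When the protection function is not monotone, infrequent feedback can limit the load that a network can carry. For symmetric uncertainty, synchronizing the refreshes halves the worst-case back-off in decibels, from $3$ to $1.5$. All our thresholds are worst-case statements, and a particular network may converge well above them.

Two questions remain open. First, we have not found $\theta_{\rm sync}(\eta)$ exactly for $\eta<1/2$. Theorem 1 shows that the formula $1/\sqrt{1+\eta^2}$ eventually fails and identifies the exponent $3/2$, but it leaves a gap of order $\sqrt{\log(1/\eta)}$. Second, our proof of Theorem 2 needs equally spaced refreshes, because it uses a translation in (10). We do not know the threshold for refresh times that are common to all users but unequally spaced.

## A Proof of (13) for $\eta<1/2$

Put $q=\sqrt{2/\eta}>2$ and $\Psi_n=\sup_k\mathbb E\|y_{n,k}\|^q$, so that $\Psi_0=1$.

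The Hessian of $\|z\|^q$ has norm at most $q(q-1)\|z\|^{q-2}$. Expand $\|y_{n,k+1}+\xi\|^q$ about $y_{n,k+1}+\mathbb E_n\xi$. The linear term has conditional mean zero. By (11), the segment joining these two points lies in the ball of radius $U+\eta Y$, and $\mathbb E_n\|\xi-\mathbb E_n\xi\|^2\le\eta^2Y^2$. Hence

$$\mathbb E_n\|y_{n+1,k}\|^q\le\Big(\frac{U+mY}{1+m}\Big)^q+\frac{q(q-1)}2\,\eta^2(U+\eta Y)^{q-2}Y^2.$$

By convexity, the first term is at most $(U^q+mY^q)/(1+m)\le U^q+\eta Y^q$. The inequalities of Hölder and Minkowski give

$$\mathbb E\big[(U+\eta Y)^{q-2}Y^2\big]\le(1+\eta)^{q-2}\Psi_n.$$

Thus $\Psi_{n+1}\le\kappa\Psi_n$, where $\kappa=1+\eta+\frac12q(q-1)\eta^2(1+\eta)^{q-2}$. Substituting $\eta=2/q^2$,

$$\frac{\log\kappa}{q}\le\frac{\eta^{3/2}}{\sqrt2}\Big[1+\Big(1-\frac1q\Big)e^{2/q-4/q^2}\Big]\le\frac{1+e^{1/16}}{\sqrt2}\,\eta^{3/2}<\frac32\eta^{3/2}.$$

Here we used $1-1/q\le e^{-1/q}$ and $1/q-4/q^2\le1/16$. Therefore $\mathbb E\|y_{n,k}\|\le\Psi_n^{1/q}\le\lambda^n$. ∎

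## B Proof of Theorem 3

Take $K=sM$ in (8), and put $\lambda_0=\sqrt{1+\eta^2}$. By induction, $\mu_n$ is supported in $M\mathbb Z-\{0,\dots,n\}$.

For $n\le M-2$ this implies $y_{n,2}=y_{n,1}$. The first inequality in (12), with $k=1$ and $U=Y$, then gives

$$\mathbb E_n\|y_{n+1,1}\|^2\le\frac{1+2m+\eta^2}{(1+m)^2}\,\|y_{n,1}\|^2\le\lambda_0^2\|y_{n,1}\|^2.$$

For $1\le n<M$, the same support property gives $\mu_{n-1}(1)=0$. By (8),

$$\mathbb E|\mu_n(0)|\le\mathbb E\|y_{n-1,1}\|\le\lambda_0^n.$$

For arbitrary $n$, expand $\mu_n$ according to the set of steps at which the term containing $H$ is chosen in (8). Each set contributes one point mass, with coefficient at most one in modulus. Successive uses of $H$ land on strictly decreasing multiples of $M$ below $sM$. A term that ends at $0$ therefore uses $H$ at most $s$ times, and

$$|\mu_n(0)|\le\sum_{j\le s}\binom nj\le(n+1)^s.$$

Now (9) gives

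$$\|x(sM)\|_\infty\le\Big[\sum_{n\ge s}(r\lambda_0)^n+\sum_{n\ge M}(n+1)^sr^n\Big]\|x(0)\|_\infty.$$

Choose $s$ so that the first sum is at most $1/4$. Then choose $M_0$ so that the second is at most $1/4$ for $M\ge M_0$. The error now halves every $sM$ slots. By (5), each intermediate error is bounded by a fixed multiple of the error at the start of its block, so the whole sequence converges. ∎

## C Proof of Theorem 5

We construct $A,B$ as in Lemma 2, together with a nonzero solution satisfying $x(k+2)=-x(k)$. Represent such a signal at user $i$ by $X_i=(x_i(0),x_i(1))^{\mathrm T}$, and put

$$R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad N(t)=\begin{pmatrix}t&0\\t-1&1\end{pmatrix}.$$

Then $R^4=I$ and $N(t)N(t')=N(tt')$. Evaluating the linear recursion at $k=0,1$ shows that a link with $(A_{ij},B_{ij})=(a,a\sigma)$ contributes $aRN(1+\sigma)X_j$ to $X_i$.

We use three kinds of users and call their interferers *inputs*. The number $r<1$ will be fixed at the end.

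- A *relay* of gain $a\le r$ has one input, with $(A_{ij},B_{ij})=(a,0)$.
- An *amplifier* has one input, with $(A_{ij},B_{ij})=\frac r{1+\eta}(1,\eta)$.
- A *fork* has two inputs $j_\pm$, with $(A_{ij_\pm},B_{ij_\pm})=\frac r2(1,\pm\eta)$.

All three satisfy the row conditions of Lemma 2, including $|B|\le\eta A$. Relays have gain $r$ unless stated otherwise. To *pad* a user is to pass its output through three relays, which cancels its factor $R$ and contributes a factor $r^3$.

Let

$$n=\Big\lceil\frac{\log(1/\eta)}{\log(1+\eta)}\Big\rceil,\qquad \epsilon=(1+\eta)^{-n}\le\eta.$$

For $s\in\{\pm1\}^n$ put $Z_s=\prod_l(1+\eta s_l)$. Starting from a user with signal $X$, build the following loop.

1. For each $s$, create a leaf signal. If $Z_s\ge1$, use four relays to obtain $r^4X$. Otherwise use one relay of gain $r^4$ to obtain $r^4RX$.
2. Combine the leaves in a complete binary tree of padded forks of depth $n$, so that $s$ lists the signs along the path to leaf $s$.
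3. Pass the result through three relays and then through $n$ padded amplifiers. Identify the final relay with the starting user.

With $s$ uniformly distributed, the loop closes exactly when $X=r^{8n+7}CWX$, where

$$W=R^3\,\mathbb E\big[N(Z_s)R^{\mathbb 1\{Z_s<1\}}\big],\qquad C=\epsilon N(1/\epsilon)=(1-\epsilon)\mathbf 1e_1^{\mathrm T}+\epsilon I.$$

Put $d=\mathbb E|Z_s-1|$. Since $R\mathbf 1=(-1,1)^{\mathrm T}$, the second coordinate of $N(Z_s)R^{\mathbb 1\{Z_s<1\}}\mathbf 1$ is $1+|Z_s-1|$. Thus $e_1^{\mathrm T}W\mathbf 1=1+d$.

Also $\|N(Z_s)\|_\infty=1+|Z_s-1|$, so both eigenvalues of $W$ have modulus at most $1+d$. It follows that $CW/(1+d)$ has trace at least $1-3\epsilon$ and determinant at most $\epsilon$. For $\epsilon\le1/10$, its characteristic polynomial at $1-5\epsilon$ is at most $-2\epsilon(1-5\epsilon)+\epsilon\le0$. Hence $CW$ has a real eigenvalue

$$\Lambda\ge(1+d)(1-5\epsilon).$$

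It remains to estimate $d$. The sum $\sum_ls_l$ has second moment $n$ and fourth moment at most $3n^2$, so Hölder's inequality gives $\mathbb E|\sum_ls_l|\ge\sqrt{n/3}$. By orthogonality of products of signs, $Z_s-1-\eta\sum_ls_l$ has second moment $(1+\eta^2)^n-1-n\eta^2$.

As $\eta\to0$, we have $n\sim\eta^{-1}\log(1/\eta)$ and $n\eta^2\to0$. Therefore

$$d\ge\eta\sqrt{n/3}-O(n\eta^2).$$

Since $\epsilon\le\eta=o(\eta\sqrt n)$, we obtain $\log\Lambda\ge\frac12\eta\sqrt n$ for small $\eta$.

Take $r=\Lambda^{-1/(8n+7)}$, and let $X$ be a real eigenvector for $\Lambda$. The loop closes, and for small $\eta$,

$$\log\frac1r\ge\frac{\eta\sqrt n}{2(8n+7)}\ge\frac{\eta^{3/2}}{20\sqrt{\log(1/\eta)}}.$$

Lemma 2 completes the proof. ∎

## D Sharpness in Theorem 6

Assume $\alpha+\eta>1$. Put $M=2^{n+1}$ and $\beta=r(\alpha+\eta)$, where $r>0$ is determined by

$$(r\eta)^2\beta^n=1. \tag{16}$$

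Then $r\to1/(\alpha+\eta)<1$ as $n\to\infty$. By Lemma 2, it suffices to build a network of forks, as defined in Appendix C, on which

$$x_i(k+1)=\alpha A_i^{\mathrm T}x(k)+\big((1-\alpha)A_i+B_i\big)^{\mathrm T}x(\tau_i(k))$$

has a nonzero periodic solution.

All our signals change sign under a shift by $M$. Let $u_c(t)=(-1)^{\lfloor(t-c)/M\rfloor}$. Sampling and holding such a signal $y$ with offset $c$ produces $y(c)u_c$. Consequently, if the inputs of a fork with offset $c$ satisfy $y_+(c)=-y_-(c)$, its output is the following signal, delayed by one slot:

$$\frac{\alpha r}2(y_++y_-)+r\eta\,y_+(c)\,u_c. \tag{17}$$

*The tree.* Arrange the labels $1,\dots,M-1$ in a complete binary search tree of height $n$. At a leaf $c$, put $y_c=u_c$. At an inner node $c$, define $y_c$ by (17), with the left child as the plus input and the right child as the minus input.

We claim that at height $h$, the signal $y_c/\beta^h$ is a convex combination of the $u_{c'}$ with $c'$ in the subtree of $c$. This holds at the leaves. For the induction step, note that $u_{c'}(c)=1$ for labels $c'<c$ and $u_{c'}(c)=-1$ for labels $c'>c$. Hence $y_+(c)=\beta^{h-1}=-y_-(c)$. So the condition for (17) holds, and the coefficients in (17) are nonnegative with sum $r(\alpha+\eta)\beta^{h-1}=\beta^h$. This proves the claim. Since $u_{c'}(M)=1$ for every label, the root signal $y$ satisfies $y(M)=\beta^n$.

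To account for the delays, give the fork at a node $c$ of height $h\ge1$ the offset $c+h-1$. If each leaf $c'$ emits $u_{c'}(k)$, this fork emits $y_c(k-h)$. Build a second copy of the tree in which every signal is negated.

*Closing the loop.* Add two forks with offset $M+n$, fed by the two roots in opposite orders. By (17), they emit $\pm r\eta\beta^nu_{M+n}(k-1)$. These two signals are negatives of each other and have constant modulus.

Make each leaf $c$ of the first tree a fork with offset $c-1$, fed by these two users. Order its inputs so that the plus input is positive at time $c-1$. By (17) and (16), it emits

$$(r\eta)^2\beta^n\,u_{c-1}(k-1)=u_c(k),$$

as required. Reversing the order of the inputs produces the leaves of the second tree.

All the equations now hold for every integer $k$, so we have a nonzero solution of period $2M$. Lemma 2 gives an $\eta$-symmetric instance with $2M+1$ users and load at most $r$ on which Algorithm 1 does not converge. Letting $n\to\infty$ completes the proof. ∎
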